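\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{HiPPO from Residuals: A Short Proof of the Projection Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best polynomial approximation to the past of a signal can be maintained by a
linear differential equation. The HiPPO theorems of Gu, Dao, Ermon, Rudra and
R\'e give this equation explicitly for three measures, known as LegS, LagT and
LegT. Existing derivations differentiate an orthogonal polynomial and then
determine the expansion of its derivative. We show that neither step is needed.
Once the lower-degree fit is subtracted from the signal, a suitably rescaled
coefficient changes only through the ends of the window. This takes three lines
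to prove, and all three matrices are read off from it. The proof differentiates
no basis polynomial, does not integrate by parts, and imports no identity for
Legendre or Laguerre polynomials. Even the constants $\sqrt{2n+1}$ come out of
the argument.
\end{abstract}

\section{Introduction}

A recurrent model has to summarize a growing history in a fixed number of
coordinates. In the HiPPO framework of Gu et al.~\cite{hippo}, these coordinates
are the coefficients of a least-squares polynomial fit to the past. The two
theorems of that paper describe how the coefficients evolve. The first covers
two translated measures, LegT and LagT, and recovers the Legendre Memory Unit
(LMU)~\cite{lmu}. The second covers the scaled measure LegS, whose matrix was
later used to initialize deep state space models~\cite{lssl,s4}.

The original proofs differentiate the coefficients under the integral sign and
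then apply a separate derivative identity for each measure. Later work has
streamlined this calculation~\cite{unhippo} and extended it to other
bases~\cite{httyh,safari,lag}, but the entries of the matrix still come from
derivatives of the basis. The resulting matrices are so plain that one would
like a proof which
(i) uses only the definition of orthogonality,
(ii) treats the three measures in the same way, and
(iii) shows where each entry comes from.

Our starting point is that the $n$th coefficient cannot see polynomials of
degree below $n$. We may therefore replace the signal by its \emph{residual}
after a fit of degree below $n$. The residual cannot see such polynomials
either. In particular it cannot see the motion of the $n$th basis polynomial,
provided that the leading coefficient is held fixed. All that is left to
differentiate is the window.

This cancellation is familiar from recursive least squares~\cite{lmf,lmp}. Our
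contribution is to show that it proves both HiPPO theorems. We state it in
Section~\ref{sec:rule}, and state the theorems in Sections~\ref{sec:translated}
and~\ref{sec:legs}, numbered as in~\cite{hippo}. Section~\ref{sec:compare}
compares the argument with earlier ones. Related work is in
Appendix~\ref{app:related}, and complete proofs are in
Appendices~\ref{app:prelim}--\ref{app:derivations}.

\section{The Residual Method: Projections on a Moving Window}

\subsection{Problem Setup}
\label{sec:setup}

\paragraph{Measures and bases.}
Let $p_n$ be the orthonormal polynomials for $\mathrm{d}y$ on $[0,1]$, and let
$L_n$ be those for $e^{-y}\dd y$ on $[0,\infty)$. Both have degree $n$, and we
choose signs so that $p_n(1)\ge0$ and $L_n(0)\ge0$. Each HiPPO measure
$\mu^{(t)}$ is a fixed weight $w(x)\dd x$, restricted to a window $I_t$ and
divided by its mass. Each comes with an orthogonal basis $g_n^{(t)}$.
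\begin{center}
\begin{tabular}{@{}llllll@{}}
\toprule
 & Times & Window $I_t$ & Weight $w$ & Mass & Basis $g_n^{(t)}(x)$\\
\midrule
\textbf{LegS} & $t>0$ & $[0,t]$ & $1$ & $t$ & $p_n(x/t)$\\
\textbf{LagT} & $t\in\R$ & $(-\infty,t]$ & $e^x$ & $e^t$ & $L_n(t-x)$\\
\textbf{LegT} & $t\in\R$ & $[t-\theta,t]$ & $1$ & $\theta$ &
 $(2n+1)^{-1/2}\,p_n\bigl((t-x)/\theta\bigr)$\\
\bottomrule
\end{tabular}
\end{center}
The first two windows are \emph{growing} and the third is \emph{sliding}. In
classical notation, $p_n(y)=\sqrt{2n+1}\,P_n(2y-1)$ with $P_n$ the Legendre
polynomial, and $L_n$ is the Laguerre polynomial. These are therefore the
coordinates in which the theorems of~\cite{hippo} are stated.

\paragraph{Coefficients and residuals.}
Let $f:\R\to\R$ be square integrable for every $\mu^{(t)}$, and define
\begin{equation}\label{eq:def}
 c_n(t)=\frac{\langle f,g_n^{(t)}\rangle_{\mu^{(t)}}}
             {\|g_n^{(t)}\|_{\mu^{(t)}}^2},
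 \qquad
 r_n^{(t)}(x)=f(x)-\sum_{k<n}c_k(t)\,g_k^{(t)}(x).
\end{equation}
The residual $r_n^{(t)}$ is defined for all $x$, including those outside the
window. The best approximation to $f$ of degree below $N$ in $L_2(\mu^{(t)})$ is
$g^{(t)}=\sum_{n<N}c_n(t)g_n^{(t)}$. The HiPPO operator sends $f$ to
$c=(c_0,\dots,c_{N-1})^\top$.

\paragraph{Regularity.}
Call a time $t$ \emph{regular} if $f$ is continuous at $t$ and, for a sliding
window, also at $t-\theta$. The inputs of~\cite{hippo} are continuous functions
on $[0,\infty)$, which we extend by zero. For them every $t>0$ is regular,
except possibly $t=\theta$ for LegT.

\subsection{General Update Rule}
\label{sec:rule}

\begin{lemma}\label{lem:update}
Fix $n\ge0$. For each $t$, let $\phi_t$ be a polynomial of degree $n$ that is
orthogonal on $I_t$, with weight $w$, to all polynomials of lower degree.
Suppose that $\phi_t$ depends continuously on $t$ and that its leading
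coefficient does not depend on $t$. Put $d(t)=\int_{I_t}f\phi_t\,w\dd x$. Then
at every regular time
\[
 d'(t)=
 \begin{cases}
  \bigl(r_n^{(t)}\phi_t w\bigr)(t) & \text{for a growing window},\\[3pt]
  \bigl(r_n^{(t)}\phi_t w\bigr)(t)-\bigl(r_n^{(t)}\phi_t w\bigr)(t-\theta)
   & \text{for a sliding window}.
 \end{cases}
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. To apply the lemma, we rescale
$g_n^{(t)}$ so that its leading coefficient is constant, and evaluate the
residual~\eqref{eq:def} at the moving ends of the window. This gives row $n$ of
the dynamics.

\subsection{Translated Measures: The LagT and LegT ODEs}
\label{sec:translated}

Translation preserves leading coefficients, so these two cases need no
rescaling (Appendices~\ref{app:lagt} and~\ref{app:legt}).

\begin{theorem}\label{thm:translated}
The following hold at every regular time, with indices $0\le n,k<N$.

\smallskip\noindent
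\textnormal{\textbf{LagT:}} $c'(t)=-Ac(t)+Bf(t)$, where
\[
 A_{nk}=\begin{cases}1&n\ge k,\\0&n<k,\end{cases}
 \qquad B_n=1.
\]
\textnormal{\textbf{LegT:}} $c'(t)=-Ac(t)+Bf(t)-E\,\varepsilon(t)$, where
$\varepsilon(t)=f(t-\theta)-g^{(t)}(t-\theta)$ and
\[
 A_{nk}=\frac{2n+1}{\theta}
 \begin{cases}(-1)^{n-k}&n\ge k,\\1&n\le k,\end{cases}
 \qquad B_n=\frac{(2n+1)(-1)^n}{\theta},
 \qquad E_n=\frac{2n+1}{\theta}.
\]
\end{theorem}

The LegT equation in~\cite{hippo} is derived under an explicit approximation:
the departing sample $f(t-\theta)$ is replaced by its reconstruction
$g^{(t)}(t-\theta)$. That replacement deletes $\varepsilon$ and leaves exactly
their equation, the LMU update.

Some such replacement is unavoidable. Fix $t>\theta$, and take continuous bumps
with peak value $f(t-\theta)=1$ and shrinking support. Then $c(t)\to0$ and
$f(t)=0$, while $c_0'(t)=-1/\theta$. No linear equation in $c(t)$ and $f(t)$
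alone gives $c'(t)$ for all these inputs.

\section{Scaled Measures: HiPPO-LegS as a Cascade of Residuals}
\label{sec:legs}

Dilation by $t$ divides a leading coefficient by $t^n$. Undoing this factor and
applying Lemma~\ref{lem:update} gives the LegS dynamics
(Appendix~\ref{app:legs}).

\begin{theorem}\label{thm:legs}
Let $f$ be continuous on $[0,\infty)$. For all $t>0$ the LegS coefficients
satisfy
\begin{equation}\label{eq:legs}
 c'(t)=-\frac1tAc(t)+\frac1tBf(t),
\end{equation}
where
\[
 A_{nk}=\begin{cases}
  \sqrt{(2n+1)(2k+1)}&n>k,\\ n+1&n=k,\\ 0&n<k,
 \end{cases}
 \qquad B_n=\sqrt{2n+1}.
\]
They form the only solution of~\eqref{eq:legs} that stays bounded as $t\to0$.
For every step size $\Delta t$, the forward Euler discretization is
\begin{equation}\label{eq:euler}
 c^{[j+1]}=\Bigl(I-\frac Aj\Bigr)c^{[j]}+\frac1jBf(j\Delta t),
 \qquad j\ge1.
\end{equation}
\end{theorem}

As in~\cite{hippo}, the discrete dynamics are defined by discretizing the ODE.
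The uniqueness clause is not part of the original theorem. It is essentially due
to Park et al.~\cite{park}, who also prove that the discrete schemes converge.

\paragraph{Meaning of the entries.}
Write $\rho_n=r_n^{(t)}(t)$ for the part of the newest sample that the first $n$
coefficients fail to explain. Equation~\eqref{eq:legs} says that
\begin{equation}\label{eq:cascade}
 \rho_0=f(t),\qquad
 t\,c_n'+(n+1)c_n=B_n\rho_n,\qquad
 \rho_{n+1}=\rho_n-B_nc_n.
\end{equation}
On the diagonal of $A$, the term $n$ comes from the leading coefficient and the
term $1$ from the mass of the window. Below the diagonal, $B_nB_k$ appears
because stage $k$ removes $B_kc_k$ from the sample and stage $n$ multiplies what
remains by $B_n$. The cascade also evaluates the right side of~\eqref{eq:legs}
in $O(N)$ operations.

\paragraph{Example.}
For $f(x)=x^2$, direct integration gives
$(c_0,c_1,c_2)=t^2\bigl(\tfrac13,\tfrac{\sqrt3}{6},\tfrac{\sqrt5}{30}\bigr)$,
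and so $(\rho_0,\rho_1,\rho_2)=t^2\bigl(1,\tfrac23,\tfrac16\bigr)$. Here
$tc_n'=2c_n$, and indeed $(n+3)c_n=\sqrt{2n+1}\,\rho_n$ for $n=0,1,2$.

\section{Comparison of Proofs}
\label{sec:compare}

\paragraph{The established route.}
The usual derivation of LegS has three stages. One differentiates the moving
basis under the integral. One then expands the derivative in the basis,
obtaining
\begin{equation}\label{eq:old}
 A_{nk}=\delta_{nk}+\int_0^1y\,p_n'(y)\,p_k(y)\dd y.
\end{equation}
Finally one has to evaluate this expansion. In~\cite{hippo} that is done by the
identity
\begin{equation}\label{eq:identity}
 (1+z)P_n'(z)=nP_n(z)+\sum_{k<n}(2k+1)P_k(z),
\end{equation}
which is deduced from two quoted Legendre recurrences. LegT needs a second
expansion, and LagT needs a third, deduced from two quoted identities for
generalized Laguerre polynomials.

\paragraph{Its shortest form.}
The quickest way we know to finish that route is the standard one from spectral
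methods. The matrix~\eqref{eq:old} is triangular by a degree count, and
integration by parts gives $A+A^\top=I+BB^\top$. This avoids the recurrences.
It still has all three stages, and the last must be carried out again for each
measure.

\paragraph{The residual route.}
Our proof never forms~\eqref{eq:old}. It subtracts two integrals with the same
integrand and takes a limit, once for all three measures. There is no expansion
to evaluate afterwards, because the sum over $k<n$ in the dynamics is the sum in
the definition~\eqref{eq:def} of the residual.

\section{Conclusion}

The LegS, LagT and LegT equations express one fact about least squares: after
rescaling, each coefficient is driven by the lower-degree residual at the ends
of the window. The particular polynomials enter only through their endpoint
values, which the same fact determines. We have treated the two theorems
of~\cite{hippo}. The tilted, Fourier and Chebyshev variants in its appendix lie
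outside those theorems and are not considered here.

\begin{thebibliography}{99}\small

\bibitem{safari}
H.~Babaei, M.~White, S.~Alemohammad and R.~G. Baraniuk.
SaFARi: State-space models for frame-agnostic representation.
arXiv:2505.08977, 2025.

\bibitem{fw}
R.~Frisch and F.~V. Waugh.
Partial time regressions as compared with individual trends.
\emph{Econometrica} 1, 1933.

\bibitem{hippo}
A.~Gu, T.~Dao, S.~Ermon, A.~Rudra and C.~R\'e.
HiPPO: Recurrent memory with optimal polynomial projections.
\emph{NeurIPS}, 2020. arXiv:2008.07669.

\bibitem{s4}
A.~Gu, K.~Goel and C.~R\'e.
Efficiently modeling long sequences with structured state spaces.
\emph{ICLR}, 2022. arXiv:2111.00396.

\bibitem{lssl}
A.~Gu, I.~Johnson, K.~Goel, K.~Saab, T.~Dao, A.~Rudra and C.~R\'e.
Combining recurrent, convolutional, and continuous-time models with linear
state-space layers. \emph{NeurIPS}, 2021. arXiv:2110.13985.

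\bibitem{httyh}
A.~Gu, I.~Johnson, A.~Timalsina, A.~Rudra and C.~R\'e.
How to train your HiPPO: State space models with generalized orthogonal basis
projections. \emph{ICLR}, 2023. arXiv:2206.12037.

\bibitem{lmf}
D.~T.~L. Lee, M.~Morf and B.~Friedlander.
Recursive least squares ladder estimation algorithms.
\emph{IEEE Trans. Acoust. Speech Signal Process.} 29, 1981.

\bibitem{unhippo}
M.~Lienen, A.~Saydemir and S.~G\"unnemann.
UnHiPPO: Uncertainty-aware initialization for state space models.
\emph{ICML}, 2025. arXiv:2506.05065.

\bibitem{lmp}
F.~Ling, D.~Manolakis and J.~G. Proakis.
A recursive modified Gram--Schmidt algorithm for least-squares estimation.
\emph{IEEE Trans. Acoust. Speech Signal Process.} 34, 1986.

\bibitem{morrison}
N.~Morrison.
\emph{Introduction to Sequential Smoothing and Prediction}. McGraw-Hill, 1969.

\bibitem{park}
J.~R. Park, J.~J. Suh, Y.~Hong and E.~K. Ryu.
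Numerical analysis of HiPPO-LegS ODE for deep state space models.
arXiv:2412.08595, 2024.

\bibitem{song}
Y.~Song, J.~Kai, L.~Lu, K.~Qiu and Z.~Lin.
Towards compressive and scalable recurrent memory. arXiv:2602.11212, 2026.

\bibitem{stockel}
A.~St\"ockel.
Constructing dampened LTI systems generating polynomial bases.
arXiv:2103.00051, 2021.

\bibitem{lag}
S.~Tomonaga, K.~Doya and N.~Murata.
Lag operator SSMs: A geometric framework for structured state space modeling.
\emph{AISTATS}, 2026. arXiv:2512.18965.

\bibitem{lmu}
A.~R. Voelker, I.~Kaji\'c and C.~Eliasmith.
Legendre Memory Units: Continuous-time representation in recurrent neural
networks. \emph{NeurIPS}, 2019.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\subsection{Least Squares and Adaptive Filtering}

Removing some regressors from both the signal and the remaining regressor is the
device of Frisch and Waugh~\cite{fw}. In least-squares ladder filters~\cite{lmf}
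and recursive Gram--Schmidt algorithms~\cite{lmp}, the inner product of two
residuals is updated by a product of their values at the newest sample.
Lemma~\ref{lem:update} is a continuous-time polynomial form of that update, and
we claim no novelty for the principle. Morrison's expanding-memory and
fading-memory filters~\cite{morrison} are discrete relatives of LegS and LagT,
and are also driven by a prediction error. We are not aware of an earlier proof
of the HiPPO theorems along these lines.

\subsection{Derivations of HiPPO}

\paragraph{LegS.}
Lienen et al.~\cite{unhippo} specialize the derivation of~\cite{hippo} to LegS
and remove its auxiliary parameters. Song et al.~\cite{song} give a recent
account based on a Legendre derivative identity. Park et al.~\cite{park} argue
in the opposite direction: they diagonalize and solve~\eqref{eq:legs}, and
identify the solution by the shifted form of~\eqref{eq:identity}. The relation
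$A+A^\top=I+BB^\top$ underlies the normal plus low-rank representation
in~\cite{s4}. It is also used in~\cite{unhippo}, where it is read off from the
known entries and used to build a Kalman filter.

\paragraph{General bases.}
The framework is extended to further polynomial families in~\cite{lssl}, to
other orthogonal bases and time warpings in~\cite{httyh}, and to frames
in~\cite{safari}. Tomonaga et al.~\cite{lag} compare projections at two times,
as we do, but proceed through the full change-of-basis matrix. For Legendre
polynomials, the general formulas of~\cite{safari,lag} reduce to the integrals
in~\eqref{eq:old}.

\paragraph{LMU.}
The LegT system was first obtained from Pad\'e approximants of a
delay (see~\cite{lmu}). St\"ockel~\cite{stockel} rederives it by constructing a
system that generates the Legendre polynomials and then subtracting a re-encoded
estimate of the departing sample. That last step corresponds to dropping
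$\varepsilon$ in Theorem~\ref{thm:translated}.

\section{Technical Preliminaries}
\label{app:prelim}

Write $\mathcal P_{<n}$ for the polynomials of degree below $n$, with
$\mathcal P_{<0}=\{0\}$. This space is spanned by the orthogonal polynomials
$g_0^{(t)},\dots,g_{n-1}^{(t)}$. By~\eqref{eq:def}, both $g_n^{(t)}$ and
$r_n^{(t)}$ are therefore orthogonal to $\mathcal P_{<n}$ on $I_t$ with weight
$w$.

For LegT we also need a reflection. The polynomial $p_n(1-y)-(-1)^np_n(y)$ lies
in $\mathcal P_{<n}$ and is orthogonal to $\mathcal P_{<n}$ on $[0,1]$, so it is
zero. Hence
\begin{equation}\label{eq:reflect}
 p_n(0)=(-1)^np_n(1).
\end{equation}

\section{Proof of the General Update Rule}
\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:update}]
Fix a regular time $s$ and freeze the residual $r=r_n^{(s)}$. For every $t$,
\begin{align*}
 d(t)&=\int_{I_t}r\,\phi_t\,w
  &&\text{because } f-r\in\mathcal P_{<n},\\
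 d(s)&=\int_{I_s}r\,\phi_s\,w=\int_{I_s}r\,\phi_t\,w
  &&\text{because } \phi_t-\phi_s\in\mathcal P_{<n}.
\end{align*}
The two integrands now agree. For a growing window, subtraction gives
\[
 d(t)-d(s)=\int_s^t r\,\phi_t\,w,
\]
and for a sliding window there is the further term
$-\int_{s-\theta}^{t-\theta}r\,\phi_t\,w$. Divide by $t-s$ and let $t\to s$. By
continuity, the two averages tend to the values of $r\phi_sw$ at $s$ and at
$s-\theta$.
\end{proof}

\section{Derivations of the Three Operators}
\label{app:derivations}

Appendix~\ref{app:legs} proves Theorem~\ref{thm:legs}, and
Appendices~\ref{app:lagt} and~\ref{app:legt} prove
Theorem~\ref{thm:translated}. A reader who accepts the classical values
$p_n(1)=\sqrt{2n+1}$ and $L_n(0)=1$, as~\cite{hippo} does, can skip the two
paragraphs on endpoint values.

\subsection{Scaled Legendre (LegS)}
\label{app:legs}

\paragraph{Coefficient dynamics.}
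Put $b_n=p_n(1)$. The polynomial $\phi_t(x)=t^np_n(x/t)$ has constant leading
coefficient, and $d(t)=t^{n+1}c_n(t)$. Lemma~\ref{lem:update} gives
\begin{equation}\label{eq:legs-row}
 \bigl(t^{n+1}c_n\bigr)'=t^n\,b_n\Bigl(f(t)-\sum_{k<n}b_kc_k\Bigr).
\end{equation}
Dividing by $t^n$, we get $tc_n'=-(n+1)c_n-\sum_{k<n}b_nb_kc_k+b_nf(t)$. With
$b_n=\sqrt{2n+1}$, this is row $n$ of~\eqref{eq:legs}.

\paragraph{Endpoint values.}
Apply~\eqref{eq:legs-row} to the input $f=p_n$. Since $p_n(ty)-t^np_n(y)$ has
degree below $n$ in $y$, we have $c_n(t)=\int_0^1p_n(ty)p_n(y)\dd y=t^n$. Also
$c_k(1)=0$ for $k<n$. At $t=1$ the equation reads $2n+1=b_n^2$, and $b_n\ge0$ by
our choice of sign.

\paragraph{Uniqueness and discretization.}
The coefficients $c_n(t)=\int_0^1f(ty)p_n(y)\dd y$ are bounded as $t\to0$. The
difference $e$ of two solutions with this property
satisfies~\eqref{eq:legs-row} with $f=0$. If $e_k=0$ for all $k<n$, then
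$t^{n+1}e_n$ is constant and tends to $0$ as $t\to0$, so $e_n=0$. By induction
$e=0$. Finally, an Euler step from $t=j\Delta t$ adds
$(\Delta t/t)(-Ac+Bf)=(-Ac+Bf)/j$ to the state, which
is~\eqref{eq:euler}.\qed

\subsection{Translated Laguerre (LagT)}
\label{app:lagt}

\paragraph{Coefficient dynamics.}
Put $\beta_n=L_n(0)$ and take $\phi_t(x)=L_n(t-x)$, so that $d(t)=e^tc_n(t)$.
Lemma~\ref{lem:update} gives
\begin{equation}\label{eq:lagt-row}
 \bigl(e^tc_n\bigr)'=e^t\,\beta_n\Bigl(f(t)-\sum_{k<n}\beta_kc_k\Bigr).
\end{equation}
With all $\beta_k=1$, this is $c_n'=f(t)-\sum_{k\le n}c_k$, as claimed.

\paragraph{Endpoint values.}
Apply~\eqref{eq:lagt-row} to the input $f(x)=L_n(-x)$ on $\R$. Since
$L_n(y-t)-L_n(y)$ has degree below $n$ in $y$, we have
$c_n(t)=\int_0^\infty L_n(y-t)L_n(y)e^{-y}\dd y=1$. Also $c_k(0)=0$ for $k<n$.
At $t=0$ the equation reads $1=\beta_n^2$, and $\beta_n\ge0$.\qed

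\subsection{Translated Legendre (LegT)}
\label{app:legt}

\paragraph{Coefficient dynamics.}
Take $\phi_t=g_n^{(t)}$. Its squared norm under $\mu^{(t)}$ is $1/(2n+1)$, so
$d(t)=\theta c_n(t)/(2n+1)$. By~\eqref{eq:reflect} and $p_k(1)=\sqrt{2k+1}$, we
have $g_k^{(t)}(t)=(-1)^k$ and $g_k^{(t)}(t-\theta)=1$. Lemma~\ref{lem:update}
gives
\[
 \frac{\theta}{2n+1}\,c_n'
 =(-1)^n\Bigl(f(t)-\sum_{k<n}(-1)^kc_k\Bigr)
  -\Bigl(f(t-\theta)-\sum_{k<n}c_k\Bigr).
\]
Substituting $f(t-\theta)=\sum_{k<N}c_k+\varepsilon(t)$ yields
\[
 \frac{\theta}{2n+1}\,c_n'
 =(-1)^nf(t)-\sum_{k<n}(-1)^{n-k}c_k-\sum_{n\le k<N}c_k-\varepsilon(t),
\]
which is row $n$ of the stated equation.\qed

\end{document}
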